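\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\oq}{\overline{q}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\tN}{\widetilde{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Who Wins an Unpredictable Trial-Offer Market?\\ Odds, Efficiency, and the Best Superlinear Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper studies trial-offer markets with position bias, a static ranking, bounded appeals, and a social signal equal to the number of purchases raised to a power $r>1$. Such a market ends in a random monopoly, and the paper asks how good the monopolist is. It first shows that the unstable inner equilibrium gives the odds. When the largest winning probability tends to zero, the logarithms of the winning probabilities are asymptotically proportional to the coordinates of this equilibrium, except for products whose total chance vanishes. Second, for fixed $r$ and $n$ products, with the best one in the most visible position, the worst-case loss of expected long-run efficiency is a factor asymptotic to $(\log n/((r-1)\log\log n))^{r-1}$. A sublinear signal loses a factor of order $n^{1-r}$. Third, the paper considers random catalogues with smooth quality and visibility profiles, ranked by quality and visited by $n^\gamma$ customers, $\gamma>1$. For large $n$, a fixed $r>1$ sells more than the linear signal if $\gamma<r/(r-1)$ and less if $\gamma>r/(r-1)$. Among bounded exponents $r\ge1$, the best is $1+(1+o(1))\log\log m/\log m$, where $m$ is the number of customers per product. It divides the regret of the linear signal by a factor asymptotic to $\log n/\log\log m$.
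\end{abstract}

\smallskip
\noindent\textbf{Keywords.} Social influence, popularity signals, market efficiency, nonlinear P\'olya urns, birth processes.

\section{Introduction}

In a Trial-Offer (T-O) market, a customer samples a product before deciding whether to buy it. What she samples depends on where the products are displayed and on how well they have sold. Since the \textsc{MusicLab} experiments of Salganik et al.\ \cite{salganik}, this feedback has been suspected of making markets unpredictable and, as a consequence, inefficient.

Maldonado et al.\ \cite{source} showed that the outcome depends on the strength $r$ of the social signal. In their model, the next purchase is product $i$ with probability
\[
\frac{v_iq_id_i^{\,r}}{\sum_{j=1}^n v_jq_jd_j^{\,r}},
\]
where $v_i$ is the visibility of its position, $q_i$ its quality, and $d_i$ its appeal plus its past purchases. For $r\ne1$, the dynamics has exactly one inner equilibrium,
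\begin{equation}\label{eq:phi}
\phi_i^*=\frac{(v_iq_i)^{1/(1-r)}}{\sum_j (v_jq_j)^{1/(1-r)}}.
\end{equation}
When $r<1$, the market shares converge to $\phi^*$. When $r=1$, the quality ranking gives the whole market to the best product \cite{quality}. When $r>1$, the point $\phi^*$ is unstable and a random product becomes a monopoly. Superlinear signals thus appear to have nothing to offer. Yet the simulations in \cite[Section 6.3]{source} found that $r=2$ can sell more than $r=1$, although it falls slightly behind in longer runs.

This paper asks how good the winner of an unpredictable market is, and whether a firm should ever want such a market. The answer starts from Equation \eqref{eq:phi}, which turns out to describe the market for $r>1$ as well. All results assume a static ranking, appeals in a fixed compact subset of $(0,\infty)$, and bounded $r$. They are the following.

\begin{enumerate}
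\item \emph{The unstable equilibrium gives the odds.} Let $\pi_i$ be the probability that product $i$ becomes the monopolist, and define $\beta$ by $\sum_ie^{-\beta\phi_i^*}=1$. Along any sequence of markets with $\max_i\pi_i\to0$,
\[
\pi_i=e^{-(1+o(1))\beta\phi_i^*},
\]
except for products whose total winning probability tends to zero. Qualities and visibilities are arbitrary, and the appeals do not appear.

\item \emph{Too strong a signal costs much less than too weak a signal.} Fix $r$ and let the best product have the most visible position. For $r>1$, the worst-case ratio of the expected long-run efficiency to the best quality is asymptotic to $((r-1)\log\log n/\log n)^{r-1}$. For $r<1$, it is of order $n^{-(1-r)}$.

\item \emph{In a large market, a slightly superlinear signal is best.} For random catalogues with smooth profiles, the quality ranking, and $T=n^\gamma$ customers with $\gamma>1$, we find the asymptotic regret of every $r\ge1$ outside a narrow window, and a lower bound inside it. The best such exponent satisfies $r-1\sim\log\log m/\log m$, where $m=T/n$. Its regret is of order $\log\log n/\log^2n$, against $1/\log n$ for the linear signal.
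\end{enumerate}

\noindent
The reason is that, in a large market, the winner needs an exceptional run of early sales. The probability of such a run is very sensitive to quality and much less sensitive to appeal.

Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} specifies the model. Section \ref{sec:race} represents the market as a race between independent products. Section \ref{sec:monopolist} derives the odds and the worst-case efficiency, and Section \ref{sec:large} treats finite horizons. Section \ref{sec:additional} gives some examples and Section \ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

The T-O model was proposed by Krumme et al.\ \cite{krumme}. For a linear signal, Abeliuk et al.\ \cite{rank} established the benefits of social influence, and Van Hentenryck et al.\ \cite{quality} proved that the quality ranking is optimal in the long run. Maldonado et al.\ \cite{source} introduced the exponent $r$. Zhu et al.\ \cite{zhu} interpreted the dynamics for $r\le1$ as mirror descent and allowed heterogeneous customers. These convergence results keep the catalogue fixed while the number of customers grows. In a different model, simulations by Ciampaglia et al.\ \cite{ciampaglia} indicate that an intermediate popularity bias can raise the average quality consumed.

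The purchases of a T-O market form a nonlinear P\'olya urn. We use Rubin's embedding of such urns in continuous time \cite{davis}, which also shows that a monopoly occurs when $r>1$ (see \cite{khanin}). Asymptotic results on the identity of the winner concern a fixed number of colours and large initial counts. Mitzenmacher et al.\ \cite{mos} and Oliveira \cite{oliveira} treat two colours. Gottfried and Grosskinsky \cite{gg1} treat any fixed number and show that the winner is then essentially determined by the initial condition. In \cite{gg2}, they compute the tails of the losers' counts, and also discuss the losers when the number of colours diverges. Jiang et al.\ \cite{jiang} study two colours of unequal fitness and stress that superlinear feedback can hurt the fitter one. Our regime is the opposite of the one in \cite{mos,oliveira,gg1}: there are many products and the initial counts are bounded. So is the conclusion, since the initial condition drops out at first order.

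Two of our tools have close precedents. For fixed parameters, Lemma \ref{lem:tail} is a small deviation estimate of the kind obtained by exponential tilting in \cite{lifshits,dunker}. We prove it because it is needed uniformly as $r$ decreases to 1. The mechanism behind Theorem \ref{thm:odds} appears in the work of Linn and Lawley \cite{linn}, who compute the probability that the fastest of many identically distributed searchers reaches a given target. Theorem \ref{thm:odds} is nonasymptotic and lets every competitor be different. The change of regime in Theorem \ref{thm:regret} is reminiscent of freezing in sums of random exponentials \cite{bbm}, and competitions between many growth processes with random rates are studied in \cite{mailler}. We do not know of earlier results on the worst-case efficiency of superlinear signals, or on the best exponent for a large catalogue.

\section{The Trial-Offer Model}\label{sec:model}

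We use the model of \cite{source}. There are $n\ge2$ products. Product $i$ has an appeal $a_i>0$ and a quality $q_i\in(0,1]$, and it permanently occupies a position of visibility $v_i>0$. Its count $d_i$ is $a_i$ plus the number of its purchases so far. Each customer tries one product, choosing $i$ with probability
\[
\frac{v_id_i^{\,r}}{\sum_jv_jd_j^{\,r}},
\]
and buys it with probability $q_i$. We write
\[
\oq_i=v_iq_i,\qquad \rho=r-1 .
\]
For $r>1$, Equation \eqref{eq:phi} reads $\phi_i^*\propto\oq_i^{\,-1/\rho}$, so that weaker products have \emph{larger} coordinates. The \emph{long-run efficiency} is the limit of the expected number of purchases per customer.

Three numbers $0<a_-\le a_+$ and $r_+>1$ are fixed throughout, and we always assume that $a_i\in[a_-,a_+]$ and $r\le r_+$. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on these three numbers. Logarithms are natural.

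\section{Trial-Offer Markets as Races}\label{sec:race}

This section recalls Rubin's embedding \cite{davis} and puts it in a convenient form. Let the products evolve independently in continuous time. Product $i$ is tried at rate $v_id_i^{\,r}$, and each trial is a purchase with probability $q_i$. Read in chronological order, the trials have the law of the market of Section \ref{sec:model}. The $k$-th purchase of product $i$ occurs at time $S_i^k/\oq_i$, where
\[
S_i^k=\sum_{l=0}^{k-1}\frac{E_{il}}{(a_i+l)^r}
\]
and the $E_{il}$ are independent exponential variables of mean 1. Let $N_i(t)$ be the number of purchases of $i$ by time $t$.

For $r>1$, the limit $S_i=\lim_kS_i^k$ is finite almost surely. Define
\[
B=\int_0^\infty\frac{du}{1+u^r},\qquad \kappa=\rho B,\qquad X_i=\kappa\,(B/S_i)^{1/\rho}.
\]
We have $1\le\kappa\le r$, because $(1+u)^{-r}\le(1+u^r)^{-1}\le\min(1,u^{-r})$. We call $X_i$ the \emph{score} of product $i$. The scores are independent, and the law of $X_i$ depends only on $a_i$ and $r$.

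\begin{lemma}\label{lem:race}
Let $r>1$. Almost surely, one product $W$ receives all but finitely many purchases, and $W$ maximises $X_i/\phi_i^*$. The long-run efficiency is $\EE[q_W]$.
\end{lemma}

\begin{proof}
The count of product $i$ explodes at time $S_i/\oq_i$. These times are independent and have continuous laws, so the smallest is attained by a single product $W$. All customers of the market arrive before this time, at which the other counts are finite. The ratio $X_i/\phi_i^*$ is a constant multiple of $(S_i/\oq_i)^{-1/\rho}$, so $W$ maximises it. Finally, the probability of trying $W$ tends to 1.
\end{proof}

\noindent
The next lemma, proved in Appendix \ref{app:proofs}, shows that the appeal affects the tail of the score only through a polynomial factor.

\begin{lemma}\label{lem:tail}
Uniformly in $a\in[a_-,a_+]$ and $r\in(1,r_+]$, the density $h_a$ of the score of a product of appeal $a$ satisfies, as $x\to\infty$,
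\[
h_a(x)=(1+o(1))\sqrt{\frac{r}{2\pi x}}\left(\frac{\sqrt{2\pi}}{\Gamma(a)}\right)^{r}\left(\frac x\kappa\right)^{r(a-1/2)}e^{-x}.
\]
\end{lemma}

\noindent
In particular,
\begin{equation}\label{eq:tail}
x^{-C}e^{-x}\le\PP(X_i>x)\le x^Ce^{-x}\qquad(x\ge C).
\end{equation}

\section{The Monopolist of a Trial-Offer Market}\label{sec:monopolist}

\subsection{The Odds}

For $r>1$, let $\pi_i=\PP(W=i)$ and let $\beta$ be the unique positive solution of $\sum_ie^{-\beta\phi_i^*}=1$. Put
\[
s_i=\beta\phi_i^*,\qquad L=\min_is_i .
\]
These quantities depend only on $r$ and on the $\oq_i$.

\begin{theorem}\label{thm:odds}
There is a constant $C$ such that, for every market with $r>1$ and $L\ge C$, and every $\delta$ with $C(\log L)/L\le\delta\le1/2$,
\begin{itemize}
\item[(i)] $\pi_i\ge e^{-(1+\delta)s_i}$ for all $i$;
\item[(ii)] $\pi_i\le e^{-(1-\delta)s_i}$ for all $i$ such that $s_i\le e^{\delta L/4}$;
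\item[(iii)] the products with $\pi_i>e^{-(1-\delta)s_i}$ have total winning probability at most $2\exp(-e^{\delta L/4})$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $Z_i=X_i/s_i$, so that $W$ maximises $Z_i$. If $C$ is large enough, then $e^{-\delta L/4}\le1/2$ and, by \eqref{eq:tail},
\[
e^{-(1+\delta/8)x}\le\PP(X_j>x)\le e^{-(1-\delta/8)x}\qquad(x\ge L/2).
\]
Taking $x=(1\pm\delta/2)s_j$ gives
\begin{align}
e^{-(1+3\delta/4)s_j}&\le\PP(Z_j>1+\delta/2)\le e^{-(1+\delta/4)s_j},\label{eq:up}\\
e^{-(1-\delta/4)s_j}&\le\PP(Z_j>1-\delta/2)\le\tfrac12e^{-(1-\delta)s_j}.\label{eq:down}
\end{align}
Since $\sum_je^{-s_j}=1$, the upper bounds in \eqref{eq:up} add up to at most $e^{-\delta L/4}\le1/2$. Product $i$ wins if it is the only one with $Z_i>1+\delta/2$. By independence, $\pi_i\ge\frac12e^{-(1+3\delta/4)s_i}$, which proves (i).

The lower bounds in \eqref{eq:down} add up to at least $e^{\delta L/4}$. Hence the event $\mathcal B=\{\max_jZ_j\le1-\delta/2\}$ has probability at most $\exp(-e^{\delta L/4})$. Moreover,
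\[
\pi_i\le\tfrac12e^{-(1-\delta)s_i}+\PP(W=i,\mathcal B).
\]
If $s_i\le e^{\delta L/4}$, the last term is at most $e^{-s_i}\le\frac12e^{-(1-\delta)s_i}$, which proves (ii). If $\pi_i>e^{-(1-\delta)s_i}$, then $\pi_i\le2\PP(W=i,\mathcal B)$, and summing over these products proves (iii).
\end{proof}

\noindent
The condition that $L$ be large says precisely that the market is very unpredictable.

\begin{corollary}\label{cor:odds}
Along any sequence of markets with $r>1$, we have $\max_i\pi_i\to0$ if and only if $L\to\infty$. In that case, $\log(1/\pi_W)/(\beta\phi_W^*)\to1$ in probability.
\end{corollary}

\begin{proof}
If $L\to\infty$, both conclusions follow from Theorem \ref{thm:odds} with $\delta=L^{-1/2}$. Conversely, let $s_i=L$ and $M=\max(4L,C)$ with $C$ large. By \eqref{eq:tail},
\[
\PP(Z_j>M/L)\le e^{-Ms_j/(2L)}\le e^{-M/4}e^{-s_j},
\]
and these bounds add up to at most $1/2$. Hence $\pi_i\ge\frac12\PP(X_i>M)$, which stays away from zero along any subsequence on which $L$ is bounded.
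\end{proof}

\subsection{Worst-Case Efficiency}

Let $e_n(r)$ be the infimum of the long-run efficiency divided by $q_1$, over all markets of $n$ products in which product 1 has both the highest quality and the highest visibility. This covers the quality ranking, and the worst cases below use it. For a linear signal, $e_n(1)=1$ by \cite{quality}.

\begin{theorem}\label{thm:worst}
For fixed $r$ and $n\to\infty$,
\[
e_n(r)\sim\left(\frac{(r-1)\log\log n}{\log n}\right)^{r-1}\ \text{ if }r>1,
\qquad
e_n(r)\sim\frac{n^{-(1-r)}}{r^r(1-r)^{1-r}}\ \text{ if }0<r<1 .
\]
\end{theorem}

\begin{proof}
Let $u_i=\oq_i/\oq_1$. Then $u_i\le q_i/q_1\le1$, and $u_i=q_i/q_1$ when the visibilities are equal.

Consider $r>1$ and fix $\eta\in(0,1)$. The winner maximises $u_i^{1/\rho}X_i$. Define
\[
M=\max_{i\ge2}u_i^{1/\rho}X_i,\qquad z=(1-\eta)\rho\log\log n,\qquad y=\frac z{(1+\eta)\log n}.
\]
By \eqref{eq:tail}, all scores are at most $(1+\eta)\log n$ with probability $1-o(1)$. If this holds and $M\ge z$, then $u_W\ge y^\rho$. If $M<z<X_1$, then $u_W=1$. The score $X_1$ is independent of $M$, and $\PP(X_1>z)=(\log n)^{-(1-\eta)\rho+o(1)}\ge y^\rho$ for large $n$. Therefore
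\[
\EE[q_W]/q_1\ge\EE[u_W]\ge y^\rho\bigl(\PP(M\ge z)-o(1)\bigr)+y^\rho\,\PP(M<z)=(1-o(1))\,y^\rho .
\]
For the reverse bound, take equal visibilities, $q_1=1$, and $q_i=y^\rho$ for $i\ge2$, where now $y=(1+\eta)^2\rho\log\log n/\log n$. If product 1 wins, then either $X_1>(1+\eta)\rho\log\log n$ or all other scores are at most $(\log n)/(1+\eta)$. By \eqref{eq:tail}, both events have probability $o(y^\rho)$. Hence $\EE[q_W]=(1+o(1))y^\rho$. Letting $\eta\to0$ proves the first claim.

Consider $r<1$ and put $p=1/(1-r)$. The market shares converge almost surely to $\phi^*$ \cite[Theorem 5.3]{source}, at which the purchase probability is $(\sum_i\phi_i^*/q_i)^{-1}$. This is at least $q_1\sum_iu_i^p/\sum_iu_i^{p-1}$, with equality for equal visibilities. As $u_1=1$, the least value $\mu$ of this ratio of sums is characterised by
\[
1-\mu=(n-1)\max_{0<u\le1}(\mu u^{p-1}-u^p)=(n-1)(1-r)r^{p-1}\mu^p .
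\]
Thus $\mu\to0$, and solving for $\mu$ gives the second claim.
\end{proof}

\section{Performance of Large Markets}\label{sec:large}

A fixed superlinear signal selects a good product quickly and then stops improving. A linear signal improves for ever, but slowly. This section determines the best compromise.

\paragraph{The Setting}
Fix continuously differentiable, nonincreasing profiles $Q:[0,1]\to(0,1]$ and $V:[0,1]\to(0,\infty)$ with $Q'(0)<0$. The products are drawn independently. Product $i$ has a depth $U_i$, uniform on $[0,1]$, a quality $q_i=Q(U_i)$, and a visibility $v_i=V(U_i)$. The ranking is therefore the quality ranking. The appeal $a_i$ is independent of $U_i$ and has a fixed law on $[a_-,a_+]$. Rescaling the visibilities does not change the market, so we assume that $\oQ=QV$ satisfies $\oQ(0)=1$. Put
\[
q^*=Q(0),\qquad b=-\oQ'(0)>0,\qquad\theta=|Q'(0)|/b .
\]
Fix $\gamma>1$, and let $T=\lceil n^\gamma\rceil$ and $m=T/n$. The \emph{regret} is
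\[
R(r)=q^*-\frac1T\,\EE[\text{number of purchases by the first $T$ customers}],
\]
where the expectation includes the draw of the catalogue. Finally, let
\[
\rho^*=\frac{\log\log m}{\log m}.
\]
In this section, constants may also depend on $Q$, $V$, $\gamma$, and the parameter $\eta$ below.

\begin{theorem}\label{thm:regret}
Fix $\eta\in(0,1)$. Let $n\to\infty$, and let $r=1+\rho\in[1,r_+]$ depend arbitrarily on $n$.
\begin{itemize}
\item[(i)] If $\rho\le(1-\eta)\rho^*$, then $R(r)\sim\theta\rho/(m^\rho-1)$. For $\rho=0$, this reads $R(1)\sim\theta/\log m$.
\item[(ii)] If $\rho\ge(1+\eta)\rho^*$, then $R(r)\sim\theta\rho/\log n$.
\item[(iii)] If $\rho\sim\rho^*$, then $R(r)\ge(1-o(1))\,\theta\rho/\log n$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:best}
In this setting, for every fixed $r>1$,
\[
R(r)/R(1)\to(r-1)(\gamma-1),
\]
and the limit is below 1 exactly when $\gamma<r/(r-1)$. Moreover,
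\[
\inf_{1\le r\le r_+}R(r)\sim\frac{\theta\log\log m}{\log m\,\log n},
\]
and every sequence of exponents in $[1,r_+]$ that attains this asymptotic value has $r-1\sim\rho^*$.
\end{corollary}

\begin{proof}
The first claim follows from (i) and (ii), since $\log m\sim(\gamma-1)\log n$. By (ii), the exponent $1+(1+\eta)\rho^*$ has regret $(1+\eta+o(1))\theta\rho^*/\log n$, and $\eta$ is arbitrary. Given any sequence of exponents, pass to a subsequence on which $\rho/\rho^*\to\alpha\in[0,\infty]$. If $\alpha<1$, then $(m^\rho-1)/\rho\le m^\rho\log m\le(\log m)^{1+\alpha+o(1)}$, so (i) shows that $R(r)\log n/\rho^*\to\infty$. If $\alpha\ge1$, then (ii) and (iii) show that $\liminf R(r)\log n/\rho^*\ge\alpha\theta$.
\end{proof}

\noindent
The rest of the section proves Theorem \ref{thm:regret}. We write $\ell=\log n$ and $w_i=q^*/q_i-1$. The assumptions on the profiles give
\begin{equation}\label{eq:profile}
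cu\le1-\oQ(u)\le-\log\oQ(u)\le Cu,\qquad 0\le w_i\le CU_i,
\end{equation}
and $w_i\sim|Q'(0)|U_i/q^*$ as $U_i\to0$.

\subsection{One Random Variable per Product}

We first replace the trajectory of each product by a deterministic curve with a random shift. Let $\Lambda(k)=\int_1^ky^{-r}dy$ and let $J$ be its inverse. Thus $J(x)=(1-\rho x)^{-1/\rho}$, with $J(x)=e^x$ when $\rho=0$, and we set $J(x)=\infty$ when $\rho x\ge1$. Define
\[
G_i=\lim_{k\to\infty}\bigl(\Lambda(k)-S_i^k\bigr),\qquad\tN_i(t)=J(\oq_it+G_i).
\]
The shift $G_i$ is independent of $U_i$. Let $\tau$ be the arrival time of the $T$-th customer and let $g=4\log\ell$. The next lemma is proved in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:fluid}
Uniformly in $r\in[1,r_+]$, the shifts $G_i$ are well defined and have bounded mean and variance. There is an event $\cG$ of probability $1-O(n^{-c})$ on which $\max_iG_i\le g$ and
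\begin{equation}\label{eq:clock}
\sum_i\tN_i(\tau)/q_i=(1+O(n^{-c}))\,T .
\end{equation}
For every event $\cH\subseteq\cG$,
\begin{equation}\label{eq:regret}
-Cn^{-c}\le R(r)-\frac1T\,\EE\Bigl[\mathbf 1_{\cH}\sum_iw_i\tN_i(\tau)\Bigr]\le Cn^{-c}+C\,\PP(\cH^c).
\end{equation}
\end{lemma}

\noindent
In each regime, we use \eqref{eq:clock} to compare $\tau$ with times at which the expectation in \eqref{eq:regret} can be computed.

\subsection{Weak Signals}

Below the critical exponent, the sales are spread over so many products that a law of large numbers holds.

\begin{proof}[Proof of Theorem \ref{thm:regret}(i)]
Let $t_0=\Lambda(m)$, $\omega=1-\rho t_0=m^{-\rho}$, and $D=t_0/\omega$. Thus $D=(m^\rho-1)/\rho$, and we must show that $R(r)\sim\theta/D$. The bound on $\rho$ gives
\[
1\le1/\omega\le C\ell^{1-\eta},\qquad\log m\le D\le C\ell^2,\qquad g=o(t_0),\qquad\rho g=o(\omega).
\]
Hence $1-\rho x\sim\omega$ uniformly for $|x-t_0|\le5g$. Since $(\log J)'(x)=1/(1-\rho x)$, it follows that, for large $n$,
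\begin{equation}\label{eq:J}
J(t_0-g)\le m\ell^{-3},\qquad J(t_0+g)\ge m\ell^3,\qquad J(t_0+3g)=mn^{o(1)}.
\end{equation}
For $|t-t_0|\le2g$, define $M_i(t)=J(\oq_it+\min(G_i,g))$ and $A(t)=\EE[M_i(t)/q_i]$. We have $M_i(t)\le mn^{o(1)}$, and $M_i=\tN_i$ on $\cG$.

If $G_i<-3g$, then $M_i(t)\le m\ell^{-3}$. Otherwise, $x=t+\min(G_i,g)$ is within $5g$ of $t_0$, and
\[
M_i(t)=J(x)\bigl(1+\rho D'(1-\oQ(U_i))\bigr)^{-1/\rho},\qquad D'=\frac t{1-\rho x}\sim D,
\]
with the usual exponential when $\rho=0$. Substitute $U_i=\xi/D$. As $\rho\to0$ and $D\to\infty$, the second factor converges to $e^{-b\xi}$. By \eqref{eq:profile}, it is at most $(1+c\xi)^{-3}$ once $\rho\le1/3$. Dominated convergence gives, uniformly in $t$ and in $G_i\ge-3g$,
\begin{equation}\label{eq:bulk}
\EE[M_i(t)/q_i\mid G_i]\sim\frac{J(x)}{q^*bD},\qquad
\EE[w_iM_i(t)\mid G_i]\sim\frac{|Q'(0)|\,J(x)}{q^*b^2D^2}.
\end{equation}
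Consequently,
\begin{equation}\label{eq:ratio}
\EE[w_iM_i(t)]=(1+o(1))\frac\theta DA(t)+O(m\ell^{-3}).
\end{equation}

The function $A$ is continuous and increasing. By \eqref{eq:J}, $A(t_0-2g)=o(m)$. By \eqref{eq:J}, \eqref{eq:bulk}, and $\PP(G_i\ge-g)\to1$, we also have $A(t_0+2g)\ge cm\ell$. Fix $\zeta\in(0,1)$ and choose $t^\pm$ with $A(t^\pm)=(1\pm\zeta)m$. The sums $\sum_iM_i(t^\pm)/q_i$ have means $(1\pm\zeta)T$ and variances at most $T^2n^{-1+o(1)}$. By Chebyshev's inequality and \eqref{eq:clock}, the event $\cH=\cG\cap\{t^-<\tau<t^+\}$ has probability $1-O(n^{-c})$.

On $\cH$, we have $M_i(t^-)\le\tN_i(\tau)\le M_i(t^+)$. The contribution of $\cH^c$ to $\EE[w_iM_i(t^-)]$ is at most $mn^{-c+o(1)}$. Equations \eqref{eq:regret} and \eqref{eq:ratio} now place $R(r)$ between the two values $(1\pm\zeta+o(1))\theta/D$. Letting $\zeta\to0$ completes the proof.
\end{proof}

\subsection{Strong Signals}

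From the critical exponent on, a few products may dominate the sales and no law of large numbers is available. We condition instead on the explosion times, which nearly determine the sales but leave the depths random.

Assume that $\rho\ge\rho^*/2$, so that $\ell^{-3}=o(\rho/\ell)$. Put $\psi(u)=\oQ(u)^{-1/\rho}\ge1$, $\psi_i=\psi(U_i)$, and $Y_i=X_i/\psi_i$. Product $i$ explodes at the time $t$ given by $\rho t=\kappa^rY_i^{-\rho}$. Since $G_i=1/\rho-S_i$, we have before that time
\begin{equation}\label{eq:H}
\tN_i(t)=\psi_iH(t,Y_i)=X_i(\kappa^r-\rho tY_i^\rho)^{-1/\rho},\qquad\text{where }H(t,y)=(\kappa^ry^{-\rho}-\rho t)^{-1/\rho}.
\end{equation}

\begin{lemma}\label{lem:posterior}
Conditionally on $Y_i=y$, as $y\to\infty$ and uniformly in $\rho\in(0,r_+-1]$, the variable $yw_i/\rho$ converges in law and in expectation to an exponential variable of mean $\theta/q^*$. Moreover, the conditional mean of $\psi_i/q_i$ converges to $1/q^*$.
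\end{lemma}

\begin{proof}
Let $h=\EE[h_{a_i}]$. The conditional density of $U_i$ is proportional to $\psi(u)h(y\psi(u))/h(y)$. By Lemma \ref{lem:tail}, this equals
\[
(1+o(1))\,\psi(u)^{O(1)}e^{-y(\psi(u)-1)}
\]
uniformly in $u$. Substitute $u=\rho\xi/y$, with $0\le\xi\le y/\rho$. For fixed $\xi$, we have $\psi(u)\to1$ and $y(\psi(u)-1)\to b\xi$. By \eqref{eq:profile}, $y(\psi(u)-1)\ge y\log\psi(u)\ge c\xi$ for all $\xi$. Since $\psi^C\le e^{C(\psi-1)}$, the displayed expression is at most $Ce^{-c\xi}$ for large $y$, even after multiplication by $\psi(u)$. Finally, $yw_i/\rho$ is at most $C\xi$ and tends to $|Q'(0)|\xi/q^*$. All claims follow by dominated convergence.
\end{proof}

\noindent
Let $\epsilon=1/\log\ell$, and let $\cH$ be the event that $\cG$ holds and
\begin{itemize}
\item every $X_i$, and hence every $Y_i$, is at most $(1+\epsilon)\ell$;
\item $Y_W=\max_iY_i\ge(1-\epsilon/2)\ell$;
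\item at least $ne^{-3\sqrt\ell}$ products have $Y_i\ge e\sqrt\ell$.
\end{itemize}
We claim that $\PP(\cH^c)=o(\ell^{-3})$. The first condition fails with probability at most $\ell^Cn^{-\epsilon}$ by \eqref{eq:tail}. If $U_i\le\rho/\ell$, then $\psi_i\le1+C/\ell$. Hence $\PP(Y_i\ge y)\ge\ell^{-C}e^{-y}$ for $\sqrt\ell\le y\le\ell$. The second condition thus fails with probability at most $\exp(-\ell^{-C}n^{\epsilon/2})$. By Chebyshev's inequality, the third fails with probability at most $n^{-1+o(1)}$.

\begin{proof}[Proof of Theorem \ref{thm:regret}(ii)]
Let $\cC=\{i:|Y_i-\ell|\le\epsilon\ell\}$. On $\cH$, every $i\notin\cC$ has $Y_i/Y_W\le1-\epsilon/2$. The $T$-th customer arrives before the first explosion, so $\rho\tau<\kappa^rY_W^{-\rho}$. By \eqref{eq:H} and $\kappa\ge1$,
\[
\tN_i(\tau)\le2\ell\bigl(1-(1-\epsilon/2)^\rho\bigr)^{-1/\rho}\le2\ell\left(\frac4{\rho\epsilon}\right)^{1/\rho}\le m^{1/(1+\eta)+o(1)}\qquad(i\notin\cC).
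\]
The last step uses $4/(\rho\epsilon)\le\ell^{1+o(1)}$ and $\rho\ge(1+\eta)\rho^*$. These products therefore contribute $O(Tn^{-c})$ to the sums in \eqref{eq:clock} and \eqref{eq:regret}.

On $\cH$, every $i\in\cC$ has $1\le\psi_i=X_i/Y_i\le(1+\epsilon)/(1-\epsilon)$. Thus $\psi_i\to1$ and $q_i\to q^*$ uniformly, and \eqref{eq:clock} becomes
\[
\sum_{i\in\cC}H(\tau,Y_i)=(1+o(1))q^*T .
\]
Fix $\zeta\in(0,1)$. When $\cC\ne\emptyset$, the function $t\mapsto\sum_{i\in\cC}H(t,Y_i)$ increases continuously from 0 at $-\infty$ to $\infty$. Let $t^\pm$ be the times at which it equals $(1\pm\zeta)q^*T$. For large $n$, we have $t^-<\tau<t^+$ on $\cH$. Setting $\Sigma^\pm=\sum_{i\in\cC}w_iH(t^\pm,Y_i)$, we obtain on $\cH$
\[
\Sigma^-\le\sum_iw_i\tN_i(\tau)\le(1+o(1))\Sigma^++O(Tn^{-c}).
\]
The set $\cC$ and the times $t^\pm$ are functions of $Y_1,\dots,Y_n$. As the products are independent, Lemma \ref{lem:posterior} gives $\EE[w_i\mid Y_1,\dots,Y_n]\sim\theta\rho/(q^*\ell)$ uniformly for $i\in\cC$. Since $\PP(\cC\neq\emptyset)\to1$,
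\[
\EE[\Sigma^\pm]\sim(1\pm\zeta)\,T\theta\rho/\ell .
\]
Finally, $\Sigma^\pm\le CT$ always and $\PP(\cH^c)=o(\rho/\ell)$. The result follows from \eqref{eq:regret} by letting $\zeta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regret}(iii)]
We first show that $H(\tau,\sqrt\ell)\le m\ell^{-4}$ on $\cH$ for large $n$. Suppose not. Since $\rho\sim\rho^*$, we have $m^\rho=\ell^{1+o(1)}$ and $\ell^\rho\to1$. Hence, for $\sqrt\ell\le y\le e\sqrt\ell$,
\[
\frac{\partial\log H(\tau,y)}{\partial\log y}=\kappa^ry^{-\rho}H(\tau,y)^\rho\ge\ell^{3/4}.
\]
Every product with $Y_i\ge e\sqrt\ell$ then has $\tN_i(\tau)\ge m\ell^{-4}\exp(\ell^{3/4})$. There are at least $ne^{-3\sqrt\ell}$ of them, which contradicts \eqref{eq:clock}.

By \eqref{eq:H}, a product with $Y_i<\sqrt\ell$ has $\tN_i(\tau)\le X_iH(\tau,\sqrt\ell)/\sqrt\ell=O(m\ell^{-3})$ on $\cH$. Redefine $\cC=\{i:\sqrt\ell\le Y_i\le(1+\epsilon)\ell\}$. On $\cH$, Equation \eqref{eq:clock} becomes
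\begin{equation}\label{eq:window}
\sum_{i\in\cC}\frac{\psi_i}{q_i}H(\tau,Y_i)=(1+o(1))T .
\end{equation}
Define $t^-$ as before by $\sum_{i\in\cC}H(t^-,Y_i)=(1-\zeta)q^*T$. The sum $\sum_{i\in\cC}(\psi_i/q_i-1/q^*)H(t^-,Y_i)$ is nonnegative, and its mean is $o(T)$ by Lemma \ref{lem:posterior}. By Markov's inequality and \eqref{eq:window}, the event $\cH'=\cH\cap\{t^-<\tau\}$ has probability $1-o(1)$.

Fix $K>0$ and let $\Sigma=\sum_{i\in\cC}\min(w_i,K\rho/\ell)H(t^-,Y_i)$. We have $\Sigma\le KT\rho/\ell$ always, and $\Sigma\le\sum_iw_i\tN_i(\tau)$ on $\cH'$. The first inequality in \eqref{eq:regret} gives $R(r)\ge\EE[\Sigma]/T-o(\rho/\ell)$. Since $Y_i\le(1+\epsilon)\ell$ on $\cC$, Lemma \ref{lem:posterior} gives
\[
\EE[\Sigma]/T\ge(1-\zeta-o(1))\bigl(1-e^{-Kq^*/\theta}\bigr)\theta\rho/\ell .
\]
It remains to let $K\to\infty$ and $\zeta\to0$.
\end{proof}

\section{Additional Observations on Superlinear Signals}\label{sec:additional}

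\paragraph{The Role of the Appeals}
The differential equation studied in \cite[Theorem 5.4]{source} awards the market to the product that maximises $a_i/\phi_i^*$, when it is unique. Lemma \ref{lem:race} is the same rule with the appeal replaced by the score. In a large catalogue, the two rules can give opposite answers.

\begin{example}
Let $r=2$. Half of the products have $\oq_i=1$ and $a_i=1$, and the other half have $\oq_i=1/2$ and $a_i=10$. The differential equation favours the second group. However, $L=\log n+O(1)$ and $s_i=2L$ in that group. By Theorem \ref{thm:odds}, the second group wins with probability $n^{-1+o(1)}$.
\end{example}

\paragraph{The Role of Position Bias}
Corollary \ref{cor:odds} determines how much position bias is needed for a long list to retain a favourite.

\begin{example}
Fix $r>1$ and $\alpha>0$. Let the qualities be bounded away from zero and let $v_j=(\log(1+j))^{-\alpha}$. Then $\phi_j^*/\min_i\phi_i^*$ is of order $(\log(1+j))^{\alpha/\rho}$. We have $L>K$ exactly when $\sum_j\exp(-K\phi_j^*/\min_i\phi_i^*)>1$. If $\alpha<\rho$, this sum tends to infinity with $n$ for every $K$. If $\alpha\ge\rho$, it is below 1 for some $K$ and all $n$. Hence $\max_i\pi_i\to0$ if and only if $r>1+\alpha$. For the logarithmic discount $\alpha=1$, the threshold is the quadratic signal.
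\end{example}

\paragraph{Very Weak Products}
The restriction in Theorem \ref{thm:odds}(ii) cannot simply be removed. Fix $r>1$ and $n\ge3$, give all products the appeal $a$, and let $\oq_n=\varepsilon$ and $\oq_j=1$ for $j<n$. Product $n$ receives every purchase with probability
\[
\prod_{k\ge0}\Bigl(1+\frac{(n-1)a^r}{\varepsilon(a+k)^r}\Bigr)^{-1}=\exp\bigl(-O(\varepsilon^{-1/r})\bigr)\qquad(\varepsilon\to0),
\]
whereas $s_n\ge\varepsilon^{-1/(r-1)}\log(n-1)$ is of larger order.

\section{Discussion and Conclusion}\label{sec:conclusion}

This paper examined the monopolies created by superlinear social signals under a static ranking with bounded appeals. The inner equilibrium of \cite{source} remains informative after it loses its stability. For $r<1$, its coordinates are the limiting market shares. For $r>1$ and a very unpredictable market, they are asymptotically proportional to the logarithms of the winning probabilities, apart from a set of products that rarely win.

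The results also separate unpredictability from inefficiency. If the best product is the most visible, a fixed superlinear signal loses at most a polylogarithmic factor in expectation, while a sublinear one can lose a polynomial factor. For smooth random catalogues, the linear signal overtakes an exponent $r>1$ only at a horizon of $n^{r/(r-1)+o(1)}$ customers. This agrees qualitatively with the reversal reported for $r=2$ in \cite{source}. At each horizon $n^\gamma$ with $\gamma>1$, a slightly superlinear signal is better than the linear one by an unbounded factor in regret.

These are asymptotic statements whose errors decay slowly, and they should not be read as numerical predictions for a catalogue of fifty songs. Theorem \ref{thm:regret} does not cover $r<1$, and for $\rho\sim\rho^*$ it gives only a lower bound. Two further directions seem promising. One is to describe the regret inside that window. The other is to find the odds under the popularity ranking, where the products no longer evolve independently.

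\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
We argue along an arbitrary sequence of triples $(a,r,x)$ with $x\to\infty$, which yields uniformity. Put $z=x/\kappa$ and $t=Bz^{-\rho}$. The score equals $x$ when $S=t$, and $|dt/dx|=z^{-r}$. Let $\tilde f$ be the density of
\[
\widetilde S=\sum_{k\ge0}\frac{E_k}{(a+k)^r+z^r}.
\]
The law of $\widetilde S$ is that of $S$ tilted by $e^{-z^rS}$. Since $z^rt=Bz$,
\begin{equation}\label{eq:tilt}
h_a(x)=z^{-r}e^{Bz-\Xi}\tilde f(t),\qquad\Xi=\sum_{k\ge0}F(a+k),\qquad F(y)=\log\bigl(1+(z/y)^r\bigr).
\end{equation}

We first estimate $\tilde f(t)$. Integration by parts gives $\int_0^\infty(1+u^r)^{-2}du=\kappa/r$. Comparing monotone sums with integrals, the mean $\mu$ and variance $\sigma^2$ of $\widetilde S$ satisfy
\[
\mu=t+O(z^{-r}),\qquad\sigma^2z^{2r}=x/r+O(1).
\]
Hence $(t-\mu)/\sigma\to0$. Write $(\widetilde S-\mu)/\sigma=\sum_kb_k(E_k-1)$, so that $\sum_kb_k^2=1$ and $\max_kb_k=O(x^{-1/2})$. The characteristic function of this sum converges to $e^{-u^2/2}$. Once $\max_kb_k\le1/2$, concavity of the logarithm bounds its modulus by
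\[
\prod_k(1+u^2b_k^2)^{-1/2}\le(1+u^2/4)^{-2}.
\]
Fourier inversion and dominated convergence give $\sigma\tilde f(t)\to1/\sqrt{2\pi}$, that is,
\begin{equation}\label{eq:local}
z^{-r}\tilde f(t)\sim\sqrt{r/(2\pi x)} .
\end{equation}

We now estimate $\Xi$. Let $M=\lfloor z^{1/4}\rfloor$ and $y_0=a+M-1/2$. For $y\le a+M$, we have $F(y)=r\log(z/y)+O(M/z)$. Therefore
\[
\sum_{k<M}F(a+k)=rM\log z-r\log\frac{\Gamma(a+M)}{\Gamma(a)}+o(1).
\]
Since $|F''(y)|\le(r+r^2)/y^2$, the midpoint rule gives $\sum_{k\ge M}F(a+k)=\int_{y_0}^\infty F+O(1/M)$. Integration by parts gives $\int_0^\infty F=rBz$, and so
\[
\sum_{k\ge M}F(a+k)=rBz-ry_0\log z+r(y_0\log y_0-y_0)+o(1).
\]
By Stirling's formula, $\log\Gamma(a+M)=y_0\log y_0-y_0+\log\sqrt{2\pi}+o(1)$. Adding the two sums, we obtain
\[
\Xi=rBz-r(a-\tfrac12)\log z+r\log\frac{\Gamma(a)}{\sqrt{2\pi}}+o(1).
\]
As $Bz-rBz=-x$, the lemma follows from \eqref{eq:tilt} and \eqref{eq:local}.
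\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fluid}]
Condition on the catalogue. For $k\ge1$,
\[
S_i^k+G_i-\Lambda(k)=\sum_{l\ge k}\left(\int_l^{l+1}y^{-r}dy-\frac{E_{il}}{(a_i+l)^r}\right).
\]
The terms are independent, with means $O(l^{-r-1})$ and variances at most $l^{-2r}$. The series thus converges almost surely, and the case $k=1$ shows that $G_i$ has bounded mean and variance. In general, the series has mean $O(k^{-r})$ and variance at most $2k^{1-2r}$, and its exponential variables have coefficients at most $k^{-r}$. By Bernstein's inequality, its absolute value exceeds $k^{3/4-r}$ with probability at most $Ce^{-c\sqrt k}$.

Let $k_1=\lceil\ell^3\rceil$. By a union bound, with probability $1-O(1/n)$,
\[
\Lambda(k-2k^{3/4})\le S_i^k+G_i\le\Lambda(k+2k^{3/4})\qquad\text{for all $i$ and all }k\ge k_1 .
\]
If $N_i(t)=k<\infty$, then $S_i^k\le\oq_it<S_i^{k+1}$. Applying $J$ gives $|\tN_i(t)-k|\le3k^{3/4}$ when $k\ge k_1$, and $\tN_i(t)\le2k_1$ when $k<k_1$. At $t=0$, this yields $G_i\le\Lambda(2k_1)\le\log(2k_1)\le g$. At $t=\tau$, we have $\sum_iN_i(\tau)\le T$, so H\"older's inequality yields
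\begin{equation}\label{eq:close}
\sum_i|\tN_i(\tau)-N_i(\tau)|\le3n^{1/4}T^{3/4}+2nk_1=O(Tm^{-1/4}).
\end{equation}

Next, a customer who tries product $i$ adds $1/q_i$ to $\sum_jN_j/q_j$ with probability $q_i$, and adds nothing otherwise. These increments are bounded by $1/Q(1)$ and have conditional mean 1. Hence $\sum_iN_i(\tau)/q_i$ has mean $T$ and variance $O(T)$. It is within $T^{3/4}$ of $T$ with probability $1-O(T^{-1/2})$. Let $\cG$ be the intersection of this event with the one above. Then \eqref{eq:clock} follows from \eqref{eq:close}. Finally,
\[
\EE\sum_iw_iN_i(\tau)=q^*T-\EE\sum_iN_i(\tau)=TR(r),\qquad0\le\sum_iw_iN_i(\tau)\le CT .
\]
Together with \eqref{eq:close}, this gives \eqref{eq:regret}.
\end{proof}

\end{document}
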